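# How Many Scales Does a Sparse Gaussian Model Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse multiscale models represent a function by a few Gaussians of several widths. We determine how their best accuracy depends on the number $N$ of Gaussians and the number $L$ of widths. Consider the unit ball of the Besov space $B^s_{p,q}$ in dimension $d$, with $\theta=\frac ds(\frac1p-\frac12)\in(0,1)$. With polynomially bounded weights, the $L_2$ error is $N^{-\frac sd(1-\theta^L)}$, up to logarithms and uniformly in $L$. Hence about $\log\log N/\log(1/\theta)$ scales are necessary and sufficient for the optimal rate.

With arbitrary weights, the same exponent holds with $\theta$ replaced by $(2\theta-1)_+$ for $d\ge2$ and by $(3\theta-1)_+/2$ for $d=1$. Here we require only that the sum at each scale have polynomially bounded norm, which is no restriction when $L=1$. In particular, for $d\ge2$ a single width attains the optimal nonlinear exponent exactly when $s\ge 2d(\frac1p-\frac12)$.

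## 1 Introduction

Multiscale kernel methods fit data with wide kernels and then correct the residual with narrower ones [2, 9, 19]. Shekhar and Patra [18] proposed a sparse version. Their forward-backward algorithm retains a few Gaussians at each scale, may pass over a scale altogether, and stores the retained terms in place of the data. They view the number of scales as the depth of the model, and motivate depth by the belief that one width cannot be efficient throughout the domain. We ask when this belief is correct, and what each further scale is worth.

The problem is as follows. A function on $\Omega=[0,1]^d$ is to be approximated in mean square by

$$F=v_1+\dots+v_L,\qquad v_l(x)=\sum_j c_{lj}\,e^{-|x-t_{lj}|^2/h_l^2},\tag{1}$$

with at most $N$ terms in total. The weights $c_{lj}\in\mathbb R$, centers $t_{lj}\in\mathbb R^d$ and widths $h_l>0$ may all depend on the function. Spatially varying smoothness is described by the Besov spaces $B^s_{p,q}$ with $p<2$. The answer depends on

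$$\sigma=\frac sd,\qquad \theta=\frac1\sigma\Big(\frac1p-\frac12\Big),\qquad \bar d=\max(d,2),\qquad \theta_*=\theta-\frac d{\bar d}(1-\theta).$$

We prove that the error exponent is $\sigma(1-\theta^L)$ for bounded weights and $\sigma(1-(\theta_*)_+^L)$ for free weights, in the sense of Definition 1.

When $L$ is unrestricted, the rate $N^{-\sigma}$ is due to Kyriazis and Petrushev [13] and Hangelbroek and Ron [10]. Both use new widths at every wavelet level. The variation of the width is regarded as essential in [10], but no lower bound for a restricted number of widths is given. For Sobolev kernels, recent work [1] obtains essentially the same rate for greedy multiscale and single-scale interpolation.

For one width, Mhaskar [15] showed that approximation measured by the separation of the centers is essentially a linear process. Kůrková and Kainen [12] compared structural properties of fixed-width and variable-width networks. Coalescing centers produce Hermite functions [3], and can violate isotropic Bernstein inequalities [20]. A Hermite expansion uses about $R^{2d}$ terms to resolve a feature $R$ times narrower than the kernel. For $d=1$ this matches Erdélyi's Bernstein inequality [8]. For $d\ge2$ we show that about $R^d$ terms suffice.

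Several ideas come from elsewhere. The conversion of wavelets into Gaussians follows [10]. Finite-rank Hankel forms with Gaussian weight are studied in [11], and lacunary power series that fill space go back to Salem and Zygmund [17]. Rational approximation with few distinct poles [14] is an analogous problem. Exponents that converge geometrically in the number of stages also occur for batched bandits [16].

The contributions of this paper are the following.

1. We find the exact trade-off between size and number of scales, for both kinds of weights and in every dimension (Theorem 2).
2. We show that $R^{\bar d+o(1)}$ real translates of one Gaussian resolve a feature $R$ times narrower (Theorem 1). The exponent is optimal.
3. We decide when one scale is enough, obtain the $\log\log N$ law, and find the best data reduction compatible with minimax learning (Section 5).

## 2 Multiscale Approximation Spaces

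We write $\|\cdot\|$ for the norm of $L_2(\Omega)$ and $\|\cdot\|_2$ for that of $L_2(\mathbb R^d)$. Constants $c,C$ depend only on fixed parameters, and $N$ is always sufficiently large.

### 2.1 Target functions

Fix $0<p<2$, $0<q\le\infty$ and $s>d(1/p-1/2)$, so that $0<\theta<1$. Let $\mathcal B$ consist of the functions in the unit ball of $B^s_{p,q}(\mathbb R^d)$ that are supported in $\Omega$.

We use a real orthonormal tensor-product Meyer wavelet basis, with the scaling functions included in level $0$. Its generators $\psi$ can be chosen so that $\hat\psi$ is of Gevrey class $2$ and supported in $[-10,10]^d$ [7]. Then $|\psi(x)|\le Ce^{-c|x|^{1/2}}$. By the wavelet characterization of Besov spaces [5], the level-$j$ coefficients of $f\in\mathcal B$ satisfy

$$\|(f_{j,k})_k\|_{\ell_p}\le C2^{-js(1-\theta)}.\tag{2}$$

### 2.2 Models with $L$ scales

We call each $v_l$ in (1) a *layer*. Fix any $A\ge1/(1-\theta)$.

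**Definition 1.** The model (1) has *bounded weights* if $|c_{lj}|\le N^A$ for all $l,j$. It has *free weights* if only $\|v_l\|\le N^A$ is required for all $l$. For the two classes, the quantity $\sup_{f\in\mathcal B}\inf_F\|f-F\|$ is denoted by $E^{\rm bd}_{N,L}$ and $E^{\rm free}_{N,L}$.

**Remark 1.** Least squares residual correction in $L_2(\Omega)$ always gives $\|v_l\|\le\|f\|$, however the centers are selected and however large the weights become. Its output is therefore a free-weight model. For $L=1$, any layer that approximates $f$ better than $0$ has norm at most $2\|f\|$. Thus $E^{\rm free}_{N,1}$ is the error of completely unrestricted common-width approximation.

## 3 Multiscale Algorithm

The construction thresholds the wavelet expansion and lets each width serve a range of levels. We aim at the error $N^{-\sigma(1-\delta)}$, where $0\le\delta<1$. Parametrize widths, feature sizes and numbers of features by

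$$h(y)^{-d}=N^{1+\frac{y-\delta}{1-\theta}},\qquad w(m)=h(\theta m),\qquad K(m)=N^{1-m}.$$

For $h=h(y)$, $w=w(m)$ and $K=K(m)$, substitution gives

$$w^{-s}(Kw^d)^{\sigma\theta}=N^{\sigma(1-\delta)},\qquad Kw^d=N^{-\frac{m-\delta}{1-\theta}},\tag{3}$$

$$K\Big(\frac wh\Big)^d=N^{1+\frac{y-m}{1-\theta}},\qquad K\Big(\frac hw\Big)^{\bar d}=N^{1+\frac{\bar d}d\cdot\frac{\theta_*m-y}{1-\theta}}.\tag{4}$$

The quantities in (4) will be the costs of building $K$ features of size $w$ from narrower and from wider Gaussians. So the width $h(y)$ can serve $m\in[y,y/\theta]$ with bounded weights, and $m\in[y,y/\theta_*]$ with free weights when $\theta_*>0$.

> **Algorithm 1.** *Input:* $f$, $N$, $L$, and $\rho=\theta$ (bounded weights) or $\rho=(\theta_*)_+$ (free weights). If $\rho=0$, take $L=1$.
>
> 1. Set $\delta=\rho^L$, $y_l=\rho^{L+1-l}$ and $h_l=h(y_l)$ for $1\le l\le L$. Set $y_{L+1}=1$. Note that $h_1=N^{-1/d}$.
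> 2. On each level with $2^{-j}\ge h_1$, keep the wavelets whose translation index is within $\log^3N$ of $2^j\Omega$. Assign them to layer $1$.
> 3. On each level with $2^{-j}=w(m)<h_1$ and $m\le1$, keep the $\lfloor K(m)\rfloor$ largest terms. Assign them to the layer $l$ with $y_l<m\le y_{l+1}$.
> 4. Replace each normalized wavelet assigned to layer $l$ by Gaussians of width $h_l$, with error at most $N^{-\sigma-2}$. Use Lemma 1 if $2^{-j}\ge h_l$, and Theorem 1 otherwise.

The first conversion is the lattice scheme of [10].

**Lemma 1.** *Let $0<h\le1$ and $M\ge M_0(d)$. There is a layer $v$ of width $h$, with at most $Ch^{-d}M^{3d}$ terms and weights bounded by $C$, such that $\|\psi-v\|_2\le Ch^{-d/2}e^{-cM}$.*

*Proof.* Put $\widehat{\psi^\sharp}(\xi)=\hat\psi(\xi)e^{h^2|\xi|^2/4}$. The Gevrey bounds are uniform in $h$, so $|\psi^\sharp(x)|\le Ce^{-c|x|^{1/2}}$. Let $\tau=h/M$. By Poisson summation,

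$$\Big(\frac\tau{\sqrt\pi h}\Big)^d\sum_{k\in\mathbb Z^d}\psi^\sharp(\tau k)e^{-|x-\tau k|^2/h^2}$$

has Fourier transform $e^{-h^2|\xi|^2/4}\sum_n\widehat{\psi^\sharp}(\xi+2\pi n/\tau)$. The term $n=0$ is $\hat\psi$. Every other term is supported where $h|\xi|\ge\pi M|n|$, and has norm at most $Ce^{-M^2|n|^2}$. Finally, deleting the Gaussians with $|\tau k|>M^2$ changes the sum by at most $Ch^{-d/2}e^{-cM}$. ∎

## 4 Approximation Analysis

We first determine what one layer can do. We then combine layers, allowing for cancellation between them.

### 4.1 Single scale analysis

A narrow feature is a superposition of Gaussians with purely imaginary centers. We will reach these from real centers along an analytic disc. The cost is governed by the following lemma, in which $\mu_\omega$ denotes harmonic measure on the unit circle seen from $\omega$.

**Lemma 2.** *Let $0<\varepsilon\le1$ and $R\ge1$. There are a continuous map $z$ from the closed unit disc to $\mathbb C^d$, holomorphic inside, and a number $0<\tau\le1/2$, such that*

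$$z(0)\in\mathbb R^d,\qquad |z|\le CR,\qquad \tau^{-1}\le C_\varepsilon R^{\bar d+\varepsilon},$$

*and for each $\eta\in[-5R,5R]^d$ some $\omega$ with $|\omega|=1-\tau$ satisfies*

$$\int|z-i\eta|^2\,d\mu_\omega\le C.\tag{5}$$

*Proof.* Take a nonzero smooth even real function on the circle that vanishes at $e^{it}$ for $|t|\le1$. Let $\varphi$ be holomorphic in the disc, with this boundary real part and with $\varphi(0)$ real. It is smooth up to the boundary. For $|t|\le1$ the function $\varphi(e^{it})$ is imaginary and odd, and it vanishes on no interval. After multiplication by a real constant, its values for $|t|\le1/2$ cover $i[-1,1]$.

Let $\kappa\ge1$ be a Lipschitz constant of $t\mapsto\varphi(e^{it})$. For $\omega=(1-\tau)e^{it}$ and an integer $k\ge1$, the usual bound on the Poisson kernel gives

$$\int|\varphi(\zeta^k)-\varphi(e^{ikt})|^2d\mu_\omega(\zeta)\le C\int_{\mathbb R}\frac\tau{u^2}\min(1,k^2u^2)\,du\le Ck\tau.\tag{6}$$

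For $d=1$ it therefore suffices to take $z=5R\varphi$ and $\tau=1/(2R^2)$.

Let $d\ge2$. Put $a=6\pi\kappa$, fix an integer $b\ge2a$, and set $r_j=5R(a/b)^j$. Let $J$ be the first index with $r_J\le1$. Number the coordinates $c=0,\dots,d-1$ and define

$$z_c(\omega)=\sum_{j=0}^{J-1}r_j\,\varphi\big(\omega^{b^{jd+c}}\big).$$

Then $z(0)$ is real and $|z|\le CR$. Let $Z_{c,j}(t)$ be the partial sum through index $j$ at $\omega=e^{it}$, with $Z_{c,-1}=0$. Its Lipschitz constant is at most $2\kappa r_jb^{jd+c}$.

Fix $\eta$ and put $t_{-1}=0$. For $n=jd+c$ we construct nested intervals $I_n=\{|t-t_n|\le2\pi b^{-n-1}\}$ such that, on $I_n$, the function $Z_{c,j}$ is imaginary and within $r_{j+1}$ of $i\eta_c$.

By induction, the defect $i\eta_c-Z_{c,j-1}(t_{n-1})$ is imaginary and has modulus at most $r_j$. Choose $t_n$ within $\pi b^{-n}$ of $t_{n-1}$ so that $b^nt_n\in[-\frac12,\frac12]+2\pi\mathbb Z$ and $r_j\varphi(e^{ib^nt_n})$ equals this defect. Then $I_n\subset I_{n-1}$. The new term stays imaginary on $I_n$, because $2\pi/b\le1/2$. On $I_n$ we have

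$$|Z_{c,j}-i\eta_c|\le4\pi\kappa r_{j-1}b^{-d}+2\pi\kappa r_j/b\le6\pi\kappa r_j/b=r_{j+1},$$

where the first term is absent if $j=0$. This completes the induction. A point $t$ of the last interval satisfies $|z(e^{it})-i\eta|\le\sqrt d$.

Put $S=\sum_{j,c}r_jb^{(jd+c)/2}$ and $\tau=S^{-2}$. Minkowski's inequality and (6) give (5). The numbers $r_jb^{jd/2}$ grow by the factor $ab^{d/2-1}\ge2$, and $1<r_{J-1}\le b/a$. Hence

$$S^2\le C_b\,b^{(J-1)d}\le C_b\,(5R)^{d\log b/\log(b/a)}.$$

Taking $b$ large finishes the proof. ∎

We can now give the second conversion.

**Theorem 1.** *Let $\varepsilon>0$, $R\ge1$, and let $M\ge2$ be an integer. There is a layer $v$ of width $1$, with at most $C_\varepsilon R^{\bar d+\varepsilon}M^{d+2}$ terms, such that*

$$\|\psi(R\,\cdot)-v\|_2\le Ce^{-cM^{1/4}}.$$

*Proof.* For $\zeta\in\mathbb C^d$ put $G_\zeta(x)=e^{-(x-\zeta)\cdot(x-\zeta)}$, with the bilinear dot product. Then

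$$|G_\zeta(x)|=e^{-|x-\operatorname{Re}\zeta|^2+|\operatorname{Im}\zeta|^2}.$$

Take $z,\tau$ from Lemma 2 and expand $G_{z(\omega)}=\sum_kH_k\omega^k$. Let $\mathcal W$ be the complex span of the functions $PH_k$, where $k\le n$ and $P$ is a polynomial of degree at most $3M$. The integer $n$ is chosen below.

*Step 1: elements of $\mathcal W$ are limits of sums with $(2n+1)(3M+1)^d$ real centers.* The function

$$H(\omega,\omega')=G_{z(\omega)+\overline{z(\overline{\omega'})}-z(0)}=\sum_{a,b\ge0}H_{ab}\,\omega^a\omega'^b$$

is holomorphic on the bidisc, with values in any polynomially weighted $L_2$ space. We have $H_{k0}=H_k$, and $H(\omega,\bar\omega)$ is a Gaussian with a real center. Averaging over the $(2n+1)$-th roots of unity $u$ gives

$$\frac{r^{-k}}{2n+1}\sum_uu^{-k}H(ru,r\bar u)=\sum_{a-b\equiv k\ (\mathrm{mod}\ 2n+1)}H_{ab}\,r^{a+b-k}.$$

For $k\le n$, every pair other than $(k,0)$ has $a+b>k$. So the average tends to $H_k$ as $r\to0$, and the same $2n+1$ centers serve all $k$.

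A product $PG_t$ is a combination of derivatives of $G_t$ in $t$, of order at most $3M$. It is therefore a limit of difference quotients on $(3M+1)^d$ real centers. This proves the claim.

*Step 2: reduction to one frequency.* Let $P_0(x)=\sum_{j\le M}|x|^{2j}/j!$. Then

$$0\le1-P_0G_0\le\min\{1,|x|^{2M+2}/(M+1)!\}.$$

Splitting at $|x|^2=M/6$ and using the decay of $\psi$ gives $\|\psi(R\,\cdot)(1-P_0G_0)\|_2\le Ce^{-cM^{1/4}}$.

Moreover, $\psi(Rx)$ is an integral of $e^{2i\eta\cdot x}$ against a measure on $[-5R,5R]^d$ of total variation at most $C$. It thus suffices to show that each $T_\eta=P_0G_0e^{2i\eta\cdot x}$ lies within $Ce^{-M}$ of $\mathcal W$.

*Step 3: approximation of $T_\eta$.* Choose $\omega_1$ as in (5) and put $\zeta=z(\omega_1)$. By the mean value property, $|\zeta-i\eta|\le C$. Write

$$T_\eta=P_0\,e^{-2(\zeta-i\eta)\cdot x}\,e^{\zeta\cdot\zeta}G_\zeta .$$

Replace the first exponential by its Taylor polynomial of degree $M$. Since $P_0\le2^Me^{|x|^2/2}$, the error is at most

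$$\frac{C^M}{(M+1)!}\big\||x|^{M+1}e^{-|x|^2/2+C|x|}\big\|_2\le\frac{C^M}{\sqrt{M!}}\le Ce^{-M}.$$

What remains is $e^{\zeta\cdot\zeta}PG_\zeta$, with $\deg P\le3M$ and $|P(x)|\le C(1+|x|)^{3M}$.

Let $\Phi$ be holomorphic in the disc with $\operatorname{Re}\Phi(\omega)=\int|\operatorname{Im}z|^2d\mu_\omega$. This is at least $|\operatorname{Im}z(\omega)|^2$. Hence $U(\omega)=e^{-\Phi(\omega)}PG_{z(\omega)}$ satisfies $\|U(\omega)\|_2\le(C(R+M))^{3M}$ throughout the disc. Its Taylor coefficients of order at most $n$ belong to $\mathcal W$. By Cauchy's estimates,

$$\operatorname{dist}(U(\omega_1),\mathcal W)\le(C(R+M))^{3M}\tau^{-1}e^{-n\tau}\le e^{-M}$$

for $n=\lceil C_\varepsilon\tau^{-1}M\log(R+M)\rceil$. The function we want is $U(\omega_1)$ times a scalar of modulus

$$\big|e^{\zeta\cdot\zeta+\Phi(\omega_1)}\big|=\exp\Big(|\operatorname{Re}\zeta|^2+\int|\operatorname{Im}z-\operatorname{Im}\zeta|^2d\mu_{\omega_1}\Big).$$

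This is bounded by (5). Now apply Step 1, take real parts, and rename $\varepsilon$. ∎

We turn to the limitations of a layer. Fix a smooth real $\vartheta$ supported in $[-\frac34,\frac34]^d$ with $\sum_{j\in\mathbb Z^d}\vartheta(x-j)^2=1$. For a power of two $\ell\le1/16$, define the *packets*

$$g^\ell_{j,\nu}(x)=\ell^{-d/2}\vartheta(x/\ell-j)\,e^{i\pi\nu\cdot x/\ell},\qquad j,\nu\in\mathbb Z^d,\quad \ell(j+[-1,1]^d)\subset\Omega.$$

Local Fourier expansion gives $v=2^{-d}\sum\langle v,g^\ell_{j,\nu}\rangle g^\ell_{j,\nu}$ on $[\frac14,\frac34]^d$. For a layer of width $h$ we always take the largest power of two $\ell\le\min(h,1/16)$.

The next lemma shows that a layer is sparse in packets, whatever its weights and centers.

**Lemma 3.** *For $0<r\le1$, every layer $v$ with at most $N$ terms satisfies*

$$\sum_{j,\nu}|\langle v,g^\ell_{j,\nu}\rangle|^r\le C_rN\|v\|^r.$$

*Proof.* By the parallelogram law,

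$$\mathcal K(x,y):=v\Big(\frac{x+y}2\Big)e^{-|x-y|^2/4h^2}=\sum_kc_k\,e^{-|x-t_k|^2/2h^2}e^{-|y-t_k|^2/2h^2}.$$

Let $\beta$ be smooth, positive on $(-1,1)^d$ and zero elsewhere. For $\mu=(j,\nu)$ put $\beta_\mu(x)=\ell^{-d/2}\beta(x/\ell-j)e^{-i\pi\nu\cdot x/2\ell}$. The matrix

$$\mathcal M_{\mu\mu'}=\ell^{-d/2}\iint\mathcal K(x,y)\beta_\mu(x)\beta_{\mu'}(y)\,dx\,dy$$

has rank at most $N$.

Change variables to $(x+y)/2$ and $u=x-y$. The first variable ranges over a cube of side $2\ell$ in $\Omega$. Integration by parts in $u$ gives rapid decay in $\nu-\nu'$. The Gaussian factor gives rapid decay in $j-j'$ if $h<2\ell$. Otherwise $\ell=1/16$, and $j-j'$ is bounded. So for every $B$,

$$|\mathcal M_{\mu\mu'}|\le C_B\|v\|(1+|\mu-\mu'|)^{-B}.$$

Consider the indices with $|\mathcal M_{\mu\mu}|>t\|v\|$, where $0<t\le C$. Any finite subfamily with separation $Ct^{-1/(B-2d)}$ gives a strictly diagonally dominant submatrix, and so has at most $N$ members. There are consequently at most $CNt^{-2d/(B-2d)}$ such indices. Taking $B$ large, we get $\sum_\mu|\mathcal M_{\mu\mu}|^r\le C_rN\|v\|^r$.

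The diagonal entries are the packet coefficients of $v$ with $\vartheta$ replaced by

$$W(x)=\int\beta(x+u/2)\,\beta(x-u/2)\,e^{-\ell^2|u|^2/4h^2}du.$$

The function $\vartheta/W$ is smooth, uniformly in $\ell/h\le1$. Its Fourier coefficients of period $2$ are therefore uniformly $r$-summable. Convolution with them in $\nu$ turns the diagonal entries into $\langle v,g^\ell_{j,\nu}\rangle$ and preserves the estimate. ∎

On the line there is a further obstruction: high frequencies require many nearby centers.

**Lemma 4.** *Let $d=1$ and $\varepsilon>0$. Let $v$ be a layer of width $h\le1/16$ with at most $N$ centers $t_k$. Let $\Lambda\ge N^\varepsilon\max(N,1/h)$ and put*

$$S(x)=\sum_k\frac1{(t_k-x)^2/h^2+h^2\Lambda^2}.$$

*If $\ell j\in[\frac18,\frac78]$, $S(\ell j)\le N^{-\varepsilon}$ and $\pi|\nu|/\ell\ge2\Lambda$, then $|\langle v,g^\ell_{j,\nu}\rangle|\le C_{B,\varepsilon}N^{-B}\|v\|$ for every $B$.*

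*Proof.* Write $S=S(\ell j)$ and fix an integer $m$. Translate $\ell j$ to $0$ and rescale unitarily to width $1$. The domain now contains $\{|x|\le1/(8h)\}$.

Choose a cutoff $\zeta$ supported there, equal to $1$ for $|x|\le1/(16h)$, with

$$|\zeta^{(k)}|\le k!\,(Ch\log N)^k\qquad(k\le2mN).$$

To obtain it, convolve an indicator function with normalized indicators of intervals of lengths $c/(hk\log N)$, $1\le k\le2mN+1$.

Put $\Gamma=e^{-x^2}\zeta$ and $\mathcal A=\partial+2x$, so that $\mathcal A^*=-e^{x^2}\partial\, e^{-x^2}$. Cauchy's estimate on circles of radius $\sqrt k$ gives $|\partial^ke^{-2x^2}|\le(C\sqrt k)^ke^{-3x^2/2}$. By Leibniz' rule,

$$|(\mathcal A^*)^{2r}\Gamma|\le C^r\big(r!+r!^2(h\log N)^{2r}\big)e^{-x^2/2}\qquad(r\le mN).\tag{7}$$

Let $|\xi|\ge h\Lambda$. The Gaussians in $v$ are eigenfunctions of $\mathcal A-i\xi$, with eigenvalues $\lambda_k=2t_k-i\xi$ in the new coordinates. The polynomial

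$$\Big(1-\prod_k(1-X^2/\lambda_k^2)\Big)^m=\sum_{r=m}^{mN}a_rX^{2r}$$

equals $1$ at every $\lambda_k$. Hence $v=\sum_ra_r(\mathcal A-i\xi)^{2r}v$. Integration by parts gives

$$\widehat{v\Gamma}(\xi)=\sum_{r=m}^{mN}a_r\int v\,e^{-i\xi x}(\mathcal A^*)^{2r}\Gamma\,dx.$$

The number $|a_r|$ is at most the $r$-th elementary symmetric function of the $|\lambda_k|^{-2}$, each repeated $m$ times. That is in turn at most the square of the corresponding function of the $|\lambda_k|^{-1}$. Thus

$$|a_r|\le\min\Big\{\frac{(mS)^r}{r!},\ \frac{(mN/(h\Lambda))^{2r}}{r!^2}\Big\}.$$

With (7), this yields $|\widehat{v\Gamma}(\xi)|\le C_mN^{-\varepsilon m}\|v\|$ for $|\xi|\ge h\Lambda$. For all $\xi$ we have $|\widehat{v\Gamma}(\xi)|\le C\|v\|$.

The packet coefficient is a bounded multiple of the convolution of $\widehat{v\Gamma}$ with the Fourier transform of $\vartheta(hx/\ell)e^{x^2}$, evaluated at a point of modulus at least $2h\Lambda$. That transform decays rapidly, and $h\Lambda\ge N^\varepsilon$. Taking $m$ large proves the lemma. ∎

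### 4.2 Multiscale analysis

The lower bounds use functions of the following form.

**Definition 2.** Let $Q\subset[\frac14,\frac34]^d$ be a dyadic cube of side at most $1/16$. Divide it into $K$ dyadic cells of side $\Delta$, with centers $x_k$. Let $w\le\Delta/2$ be a power of two. A *comb* in $Q$ is a function

$$f(x)=a\sum_{k=1}^K\gamma_k\,\chi\big((x-x_k)/w\big),\qquad\gamma_k=\pm1,$$

where the *profile* $\chi$ is smooth, supported in $[-\frac14,\frac14]^d$, and has $\|\chi\|_2=1$.

Fix an integer $r>s$. The $r$-th modulus of smoothness of a comb in $L_p$, at step $t$, is at most $C\|\chi\|_{C^r}|a|(Kw^d)^{1/p}\min(1,t/w)^r$. Since $\|f\|=|a|(Kw^d)^{1/2}$, it follows that

$$\|f\|_{B^s_{p,q}}\le C\|\chi\|_{C^r}\,w^{-s}(Kw^d)^{\sigma\theta}\,\|f\|.\tag{8}$$

Fix one profile $\chi$. For bounded weights we also need a profile $\chi_D$ orthogonal to all polynomials of degree at most $D$. Take the $(D+1)$-st difference in $x_1$, with step $1/(4D+8)$, of $\chi((4D+8)x_1,x_2,\dots,x_d)$, and normalize. The translates have disjoint supports, so $\|\chi_D\|_{C^k}\le C_kD^{k+1/2}$ for $k\ge0$.

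**Proposition 1.** *Let $D=\lceil C_0\log N\rceil$, with $C_0$ large. Let $f$ be a comb with profile $\chi_D$ and $\|f\|\ge N^{-\sigma-1}$. Let $F$ have bounded weights and any number of scales. Suppose that each width satisfies*

$$h>w\qquad\text{or}\qquad K(w/h)^d\ge N\log^{3d}N.$$

*Then $\|f-F\|_{L_2(Q)}\ge\|f\|/4$.*

*Proof.* Let $Q_k$ be the cube of side $w$ centered at $x_k$. A Gaussian of width $h>w$ is bounded by a constant on the complex ball of radius $2\sqrt d\,w$ about $x_k$. Its Taylor polynomial of degree $D$ therefore has error at most $C2^{-D}$ on $Q_k$.

The other terms of $F$ sum to at most $N^{-\sigma-2}$ in modulus outside a union $X$ of balls of radii $Ch\sqrt{\log N}$. So there are polynomials $P_k$ of degree at most $D$ with

$$|F-P_k|\le2N^{-\sigma-2}\quad\text{on }Q_k\setminus X.$$

By hypothesis, $|X|\le CKw^d(\log N)^{-5d/2}$. At least half of the cubes thus satisfy $|X\cap Q_k|\le Cw^d(\log N)^{-5d/2}$.

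Expansion in Legendre polynomials gives $w^d\sup_{Q_k}|P_k|^2\le(D+1)^{2d}\int_{Q_k}P_k^2$. Also $w^d\sup_{Q_k}|f|^2\le CD\int_{Q_k}f^2$. Since $f$ is orthogonal to $P_k$ on $Q_k$, each of these cubes satisfies

$$\int_{Q_k\setminus X}|f-P_k|^2\ge\big(1-C(\log N)^{-d/2}\big)\int_{Q_k}(f^2+P_k^2)\ge\frac12\int_{Q_k}f^2.$$

Summation gives $\|f-F\|_{L_2(Q)}\ge\|f\|/2-2N^{-\sigma-2}$. ∎

With free weights, the layers need not be locally smooth, and they may be much larger than their sum. We therefore use random measurements that miss almost all of their packets.

**Proposition 2.** *Fix $L$, $Q$, $C_1$ and $0<\lambda\le1$. Consider combs with profile $\chi$, $w\ge N^{-C_1}$ and $\|f\|\ge N^{-\sigma-1}$. The signs can be chosen so that $\|f-F\|_{L_2(Q)}\ge\|f\|/4$ for every free-weight model $F$ each of whose widths satisfies one of*

$$h\le w,\quad K(w/h)^d\ge N^{1+\lambda};\tag{9}$$

$$h>w,\quad\min\{K(h/w)^{\bar d},\,w^{-d}\}\ge N^{1+\lambda}.\tag{10}$$

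*Proof.* Put $\varepsilon=\lambda/(6d+6)$. Expand each layer in its packets. Retain those that meet $Q$ and have coefficient larger than $N^{-\sigma-4}$ in modulus. Lemma 3, with $r=\varepsilon/(A+\sigma+4)$, shows that at most $CN^{1+\varepsilon}$ packets are retained. It also shows that their sum $\tilde F$ satisfies $\|F-\tilde F\|_{L_2(Q)}\le N^{-\sigma-2}$. All coefficients are $O(N^A)$.

*Step 1: the measurements.* Let $0\le\phi\le1$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to $1$ on $[-\frac14,\frac14]^d$. Put $\phi_k=\phi((\cdot-x_k)/\Delta)$. Draw $(x,\xi)$ uniformly from $[-\frac w2,\frac w2]^d\times[-\frac\pi w,\frac\pi w]^d$. Define $Zu\in\mathbb C^K$ by the Zak transforms

$$Z_ku=w^{d/2}\sum_{n\in\mathbb Z^d}(\phi_ku)(x+wn)\,e^{-i\xi\cdot(wn-x_k)}.$$

Parseval's identity and $x_k\in w\mathbb Z^d$ give

$$\mathbb E|Zu|^2\le\|u\|^2_{L_2(Q)},\qquad Zf=w^{d/2}a\,\chi(x/w)\,\gamma .\tag{11}$$

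Let $\mathcal D=\mathcal D(x,\xi)$ consist of the coordinate vectors and all vectors $Zg^\ell_{j,\nu}$ with $\ell\ge w$. Up to a scalar, $Zg^\ell_{j,\nu}$ depends on $\nu$ only modulo $2\ell/w$. So $\mathcal D$ contains at most $N^C$ directions. It does not depend on $F$.

*Step 2: few directions are needed.* Put $K'=KN^{-\lambda/4}$. We claim that, with probability $1-o(1)$ uniformly in $F$, the vector $Z\tilde F$ is within $N^{-\sigma-2}$ of the span of at most $K'$ elements of $\mathcal D$. There are three kinds of layers.

(i) Suppose $h\le w$. A packet contributes only if its support meets $x+w\mathbb Z^d$, which has probability at most $C(h/w)^d$. It then affects $O(1)$ coordinates. By (9), the expected number of affected coordinates is $O(KN^{\varepsilon-\lambda})$.

For $h>w$ we have $\ell\ge w$. Put $\ell'=\min(\ell,\Delta)$, and call a packet *active* if

$$\operatorname{dist}\big(\xi-\pi\nu/\ell,\ (2\pi/w)\mathbb Z^d\big)\le N^\varepsilon/\ell'.$$

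The amplitude $\phi_k\,\vartheta(\cdot/\ell-j)$ is a smooth bump at scale $\ell'\ge w$. By Poisson summation, the inactive packets together contribute $O(N^{-B})$ for every $B$.

(ii) Suppose $h>w$ and $K(\min(h,\Delta)/w)^d\ge N^{1+\lambda/2}$. A packet is active with probability at most $C(N^\varepsilon w/\ell')^d$. The expected number of active packets is therefore $O(KN^{(d+1)\varepsilon-\lambda/2})$.

(iii) In the remaining case, (10) and $K\Delta^d=|Q|$ force $d=1$, $h<\Delta$ and $h/w\ge N^{\lambda/2}$. Apply Lemma 4 with $\Lambda=N^{-2\varepsilon}/w$. Let $S_k$ be the supremum of $S$ within distance $2\Delta$ of $x_k$. Summing over the cells separately for each center gives

$$\sum_kS_k\le CN\Big(\frac1{h^2\Lambda^2}+\frac1{\Lambda\Delta}\Big)\le CKN^{4\varepsilon-\lambda}.$$

Thus $S_k\le N^{-\varepsilon}$ outside $O(KN^{5\varepsilon-\lambda})$ exceptional cells. We cover those by coordinate vectors. Every retained packet that meets another cell has frequency below $2\Lambda$, by Lemma 4. All such packets are inactive when $|\xi|>4\Lambda$, an event of probability $1-o(1)$.

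Apart from that event, the expected number of directions used is $O(KN^{-\lambda/3})$. Markov's inequality proves the claim.

*Step 3: the signs.* Fix $(x,\xi)$ and choose $\gamma$ at random. Suppose that $K'\ge1$, so that $K\ge N^{\lambda/4}$. Let $V$ be spanned by at most $K'$ elements of $\mathcal D$.

If $\operatorname{dist}(\gamma,V)<\sqrt K/2$, then $|\langle\gamma,u\rangle|\ge\sqrt K/4$ for some $u$ in a fixed $\frac12$-net of the unit sphere of $V$. Such a net needs at most $25^{K'}$ points. By Hoeffding's inequality, the probability that this happens for some $V$ is at most

$$4N^{CK'}e^{-K/64}=o(1).$$

If $K'<1$, then $V=\{0\}$ and it never happens. By Fubini's theorem we can fix $\gamma$ so that, with probability $1-o(1)$ in $(x,\xi)$, its distance from every such $V$ is at least $\sqrt K/2$.

Together with Step 2 and (11), this gives

$$|Z(f-\tilde F)|\ge\tfrac12(Kw^d)^{1/2}|a\chi(x/w)|-N^{-\sigma-2}$$

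with probability $1-o(1)$. Since $\chi$ is bounded and $\mathbb E\chi(x/w)^2=1$, we conclude that $\|f-F\|_{L_2(Q)}\ge(\frac12-o(1))\|f\|$. ∎

We now prove the main result.

**Theorem 2.**

*(a) There are $C$ and $N_0$ such that, for all $L\ge1$ and $N\ge N_0$,*

$$(\log N)^{-C}N^{-\sigma(1-\theta^L)}\le E^{\rm bd}_{N,L}\le(\log N)^CN^{-\sigma(1-\theta^L)}.$$

*(b) For every fixed $L\ge1$,*

$$E^{\rm free}_{N,L}=N^{-\sigma(1-(\theta_*)_+^L)+o(1)}.$$

*Proof.* Let $\rho=\theta$ in (a) and $\rho=(\theta_*)_+$ in (b).

*Upper bounds.* Run Algorithm 1, with $M=\lceil\log^5N\rceil$ in both conversions. It uses $O(\log N)$ levels, uniformly in $L$.

The coefficients omitted in step 2 have total norm $O(N^{-B})$ for every $B$, by the decay of $\psi$. On a level treated in step 3, Stechkin's inequality, (2) and (3) bound the error by

$$CK^{-\sigma\theta}w^{s(1-\theta)}=CN^{-\sigma(1-\delta)}.$$

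The levels with $m>1$ contribute a geometric series with the same bound. At most $N\log^CN$ wavelets are kept, so the conversion error is smaller still. The total error is at most $C\sqrt{\log N}\,N^{-\sigma(1-\rho^L)}$, and each layer has norm at most $\|f\|+1$.

Each level in step 2 costs at most $N\log^CN$ terms. In step 3 we have $y_l<m$ and $\theta_*m\le\rho m\le y_l$. By (4), a level costs at most $N\log^CN$ terms if Lemma 1 is used, and at most $C_\varepsilon N^{1+C\varepsilon}$ terms if Theorem 1 is used.

In case (a) we have $\theta m\le y_l$, so only Lemma 1 is used. The weights are then at most $Cw(1)^{-d/2}\le N^A$. Running the algorithm with $N/\log^CN$, or with $N^{1-C\varepsilon}$, in place of $N$ gives the two upper bounds.

*Lower bounds.* In (a), define $\lambda$ by $N^\lambda=\log^{10d}N$. In (b), let $\lambda>0$ be an arbitrarily small constant. Suppose first that $\rho^L\ge\lambda/(1-\rho)$. In (a) this implies $L\le C\log\log N$. Put

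$$m_L=1,\qquad m_{l-1}=\rho m_l-\lambda,\qquad\delta=m_0\ge\rho^L-\frac\lambda{1-\rho}\ge0,$$

and use this $\delta$ in the parametrization of Section 3.

Choose $L+1$ disjoint cubes as in Definition 2, of side at least $c/L$. In the first, place a comb $f_0$ with $K=1$ and $w=\Delta/2$. In the others, place combs $f_1,\dots,f_L$ whose parameters equal $K(m_l)$ and $w(m_l)$ up to dyadic rounding. They fit, because $Kw^d\le CN^{-\lambda}$ by (3).

Take the profiles and signs from Proposition 1 in case (a), and from Proposition 2 in case (b). Give each comb the norm $N^{-\sigma(1-\delta)}/\log^CN$. By (3) and (8), their sum $f$ belongs to $\mathcal B$ if $C$ is large.

Now let $F$ be any model in the class, and write its widths as $h(y)$. The $L+1$ intervals

$$J_0=(-\infty,\,m_0+\lambda/2],\qquad J_l=(m_{l-1}+\lambda/2,\ m_l+\lambda/2]\quad(1\le l\le L)$$

are disjoint. Hence some $J_l$ contains none of the $L$ values $y$. We compare each width with the comb $f_l$.

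- If $y>m_l+\lambda/2$, then $h\le w$. For $l\ge1$, (4) gives $K(w/h)^d\ge cN^{1+\lambda/2}$. For $l=0$, the definition of $h(y)$ gives the same bound with $cL^{-d}$ in place of $c$.
- Otherwise $l\ge1$ and $y\le\rho m_l-\lambda/2$, so $h>w$. In case (b), (4) gives $K(h/w)^{\bar d}\ge cN^{1+\lambda/2}$. Also $\theta m_l\ge\delta+\lambda$, so $w^{-d}\ge cN^{1+\lambda}$.

Thus Proposition 1 applies in case (a), and Proposition 2 applies with $\lambda/3$ in case (b). Since $f=f_l$ on the cube of $f_l$, we obtain

$$\|f-F\|\ge\tfrac14\|f_l\|\ge N^{-\sigma(1-\rho^L)}\,N^{-\sigma\lambda/(1-\rho)}\log^{-C}N.$$

It remains to treat $\rho^L<\lambda/(1-\rho)$, which includes $\rho=0$. Take a single comb in a fixed cube, with $K\asymp N^{1+\lambda}$ and $w=\Delta/2$. Now every width satisfies the hypothesis of the relevant proposition, again with $\lambda/3$ in (b). By (8), the comb can have norm $N^{-\sigma(1+\lambda)}\log^{-C}N$ and lie in $\mathcal B$.

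In both situations the error is at least $N^{-\sigma(1-\rho^L)-C\lambda}\log^{-C}N$. The choices of $\lambda$ complete the proof. ∎

**Remark 2.** The exponent $\bar d$ in Theorem 1 cannot be lowered, since Algorithm 1 would then contradict Theorem 2(b) for $\theta$ close to $1$. Also, rounding the widths down to the ladder $h^2=T2^{-k}$ of [18] changes the costs only by constants.

## 5 Results

We record three consequences of Theorem 2.

### 5.1 The number of scales

With bounded weights, one scale gives the exponent $s/d-1/p+1/2$ of linear approximation. Without that bound, one scale always does strictly better.

**Corollary 1.** *Gaussians of one common width, with unrestricted weights and centers, attain the error $N^{-s/d+o(1)}$ on $\mathcal B$ if and only if*

$$s\ge(d+\bar d)\Big(\frac1p-\frac12\Big).$$

*Proof.* The condition is $\theta_*\le0$. Apply Remark 1 and Theorem 2(b). ∎

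**Corollary 2.** *With bounded weights, no fixed number of scales attains the exponent $s/d$. A sequence $L(N)$ attains the error $N^{-s/d}(\log N)^{O(1)}$ if and only if*

$$L(N)\ge\frac{\log\log N-\log\log\log N}{\log(1/\theta)}-O(1).$$

*Proof.* By Theorem 2(a), that error is attained exactly when $\theta^L\log N=O(\log\log N)$. ∎

The table lists the error exponents in two examples. The first follows from the inclusions $B^1_{1,1}\subset BV\subset B^1_{1,\infty}$.

| Class | Weights | $L=1$ | $L=2$ | $L=3$ | $L\to\infty$ |
|---|---|---|---|---|---|
| Bounded variation, $d=1$ | bounded | 1/2 | 3/4 | 7/8 | 1 |
| Bounded variation, $d=1$ | free | 3/4 | 15/16 | 63/64 | 1 |
| $B^2_{1,q}$, $d=2$ | bounded | 1/2 | 3/4 | 7/8 | 1 |
| $B^2_{1,q}$, $d=2$ | free | 1 | 1 | 1 | 1 |

### 5.2 Application to data reduction

Suppose that $f\in\mathcal B$ is observed in white noise of level $n^{-1/2}$, the usual idealization of $n$ noisy samples. The minimax $L_2$ error is $n^{-\sigma/(2\sigma+1)+o(1)}$, and wavelet thresholding attains it [4, 6].

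**Corollary 3.** *Fix $L$, and let $\rho=\theta$ for bounded weights and $\rho=(\theta_*)_+$ for free weights. An estimator that outputs a model (1) can attain the minimax exponent if and only if*

$$N\ge n^{\frac1{(2\sigma+1)(1-\rho^L)}-o(1)}.$$

*Proof.* The worst-case risk is at least the approximation error $E$ of Theorem 2. Conversely, let $\tilde f$ be the thresholding estimator, and choose a nearly closest model $F$ from a countable dense subset of the class. Then $\|f-F\|\le2\|f-\tilde f\|+2E$. ∎

For profiles of bounded variation and bounded weights, one, two and three scales thus require about $n^{2/3}$, $n^{4/9}$ and $n^{8/21}$ terms. The limit for many scales is $n^{1/3}$.

## 6 Conclusion and future work

Each added scale multiplies the gap to the optimal exponent by a fixed factor: $\theta$ for bounded weights and $(\theta_*)_+$ for free weights. With bounded weights this confirms the premise of sparse multiscale learning, and shows that only about $\log\log N$ of the usual $\log N$ scales are needed. With free weights the premise fails exactly in the range of Corollary 1. By Theorem 2(a), that failure requires weights larger than any power of $N$.

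Three questions remain open. For $L\ge2$, our lower bound does not cover layers of superpolynomial norm that cancel one another. We have not determined the logarithmic factors, or the exponents in norms other than $L_2$. Finally, our upper bounds come from Algorithm 1, and we do not prove that the greedy selection of [18], run on the same $L$ widths, attains them.
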